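\documentclass[12pt]{article}
\usepackage{enumerate,amsfonts,amsmath,amssymb}

\title{A short proof of the convergence bound for conjugate gradient with subspace optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{alg}{Algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand\dd{{\bf d}}
\newcommand\g{{\bf g}}
\newcommand\h{{\bf h}}
\newcommand\q{{\bf q}}
\newcommand\x{{\bf x}}
\newcommand\y{{\bf y}}
\newenvironment{proof}{\noindent {\bf Proof. }}{\hfill $\square$\medskip}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear conjugate gradient (CG) can stall when its search directions lose independence. Karimi and Vavasis proposed testing blocks of iterates for this loss and correcting it by subspace optimization. Their main theorem states that, for a strongly convex function with parameters $(L,l)$, the corrected method halves the residual every $4m$ iterations, where $m\ge 8\rho\sqrt{L/l}$ and $\rho$ is the tolerance of the test.

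We give a short, direct proof under the same assumptions. It treats a block that passes the test like a single steepest descent step, with the average gradient in place of the gradient, and it rests on one completed square. The proof shows that any $3m$ consecutive iterations halve the residual. It also accounts for the alignment of the blocks, which the original argument leaves open.
\end{abstract}

\section{Conjugate gradient with subspace optimization}

Conjugate gradient began as the method of Hestenes and Stiefel \cite{HS} for convex quadratics. Its extensions by Fletcher and Reeves \cite{FR} and Polak and Ribi\`ere \cite{PR} minimize a differentiable function $f$ on a Euclidean space by the iteration
\[
\x^{j+1}=\x^j+\alpha^j\dd^j,\qquad \dd^{j+1}=-\g^{j+1}+\beta^j\dd^j,
\]
where $\g^j=\nabla f(\x^j)$. The speed of the method on quadratics comes from orthogonality relations among these vectors, and for other functions those relations fail.

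Nemirovsky and Yudin \cite[Section 7.3]{NY} showed that two such relations suffice for the optimal bound of $O(\sqrt{L/l}\,\ln(1/\epsilon))$ iterations on strongly convex functions. They enforce both by a subspace optimization on every iteration. Karimi and Vavasis \cite{KV} relaxed the relations to two inequalities that need only hold in aggregate over a block of iterates. Their algorithm, CGSO, runs ordinary nonlinear CG and intervenes only after a block violates one of the inequalities. It attains the optimal iteration bound without knowing $L$ or $l$ \cite[Theorem 1]{KV}.

Our purpose is to simplify the proof of that theorem. In Section~\ref{sec:block} we bound the residual at the end of a block by a linear expression in the initial residual and the decrease achieved during the block. In Section~\ref{sec:correct} we recall the algorithm and deduce the theorem in a slightly stronger form. Section~\ref{sec:remarks} compares the two proofs. We take definitions from \cite{KV}, but we use no result from it or from any other paper.

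The closest earlier arguments are those of \cite{NY} and \cite{KV}. We owe to them the idea of summing the convexity inequalities over a block and telescoping the squared gradient norms. Guminov, Gasnikov and Kuruzov \cite{GGK} and Kuruzov and Stonyakin \cite{KS} extend the Nemirovsky--Yudin analysis to weaker forms of convexity and to inexact gradients; like \cite{KV}, they argue by contradiction. When the orthogonality is exact, direct proofs through the Cauchy--Schwarz inequality are known; see Narkiss and Zibulevsky \cite{NZ} and, for linear CG, Chewi \cite[Section 5]{Chewi}. Richt\'arik and Mahran \cite{RM} give a proof of that kind for normalized gradients and allow errors in the orthogonality. The completed square that we use instead is the standard way to derive Polyak's inequality \cite{Polyak} in the analysis of steepest descent.

The optimal bound has also been obtained for other CG-like methods by Karimi and Vavasis \cite{KVpot,KVsmooth} and by Kuruzov, Dorofeev and Gasnikov \cite{KDG}. These analyses follow a potential or an estimate sequence from one iteration to the next, whereas CGSO certifies only sums over blocks.

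\section{An analysis of one block of iterates}
\label{sec:block}

As in \cite{KV}, the function $f$ has a minimizer $\x^*$ and is strongly convex with parameters $(L,l)$. This means that, on the level set of $\x^0$, its gradient is $L$-Lipschitz and
\begin{equation}\label{sc}
f(\y)\ge f(\x)+\langle\nabla f(\x),\y-\x\rangle+\frac l2\|\y-\x\|^2 .
\end{equation}
We write $v^j=f(\x^j)-f(\x^*)$ for the residual. Three properties of the iterates will be used:
\begin{enumerate}[(a)]
\item $\|\g^j\|^2\le 2L\,(v^j-v^{j+1})$,
\item $v^j\le\langle\g^j,\x^j-\x^*\rangle$,
\item $\frac l2\|\x^j-\x^*\|^2\le v^j$.
\end{enumerate}
Property (a) is the standing assumption on the steps made in \cite[Section 3]{KV}, and we adopt it as well. It implies that $v^j$ is nonincreasing, so the iterates stay in the level set. Properties (b) and (c) then follow from \eqref{sc} with $(\x,\y)=(\x^j,\x^*)$ and $(\x,\y)=(\x^*,\x^j)$ respectively.

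For any vector $\h$, expanding $\frac2l\|\h-\frac l4(\x^j-\x^*)\|^2\ge0$ and using (c) gives
\begin{equation}\label{square}
\langle\h,\x^j-\x^*\rangle\le\frac2l\|\h\|^2+\frac{v^j}4 .
\end{equation}

We now state the two tests of \cite{KV}. Fix $\rho\ge1$, and consider iterates $\x^r,\ldots,\x^{r+s-1}$ with nonzero gradients. With all sums taken over $r\le j<r+s$, let
\[
\lambda^j=\frac{\sqrt{v^j-v^{j+1}}}{\|\g^j\|},\qquad \Lambda=\sum\lambda^j .
\]
We say that these iterates {\em pass} if
\begin{align}
\sum\lambda^j\langle\g^j,\x^j-\x^r\rangle&<\frac{\Lambda}{4}\,(v^r-v^{r+s-1}),\label{t1}\\
\Bigl\|\sum\lambda^j\g^j\Bigr\|^2&\le\rho^2\sum(\lambda^j)^2\|\g^j\|^2 .\label{t2}
\end{align}
Only differences of residuals occur here, so the tests can be evaluated without knowing $f(\x^*)$.

\begin{lemma}\label{lem}
If $\x^r,\ldots,\x^{r+s-1}$ pass and $s\ge4\rho\sqrt{L/l}$, then $v^{r+s}\le\frac12v^r$.
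\end{lemma}

\noindent{\bf Remark.} Property (a) bounds the squared norm of a gradient by the decrease in one step. Test \eqref{t2} does the same for the average gradient and the decrease in $s$ steps, with $L$ replaced by $\rho^2L/s^2$. Test \eqref{t1} allows this average to stand in for the gradient at $\x^r$.

\medskip
\begin{proof}
Let $\delta=v^r-v^{r+s}$ and $\h=\Lambda^{-1}\sum\lambda^j\g^j$. The right side of \eqref{t2} telescopes to $\rho^2\delta$. By (a), each $\lambda^j\ge1/\sqrt{2L}$, so $\Lambda^2\ge s^2/(2L)\ge8\rho^2/l$. Hence $\|\h\|^2\le l\delta/8$. Averaging the inequalities $v^{r+s}\le v^j\le\langle\g^j,\x^j-\x^*\rangle$, and then applying \eqref{t1} and \eqref{square}, we get
\begin{equation}\label{chain}
v^r-\delta\le\frac1\Lambda\sum\lambda^j\langle\g^j,\x^j-\x^*\rangle
\le\frac\delta4+\langle\h,\x^r-\x^*\rangle
\le\frac\delta4+\frac\delta4+\frac{v^r}4 .
\end{equation}
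Thus $\delta\ge v^r/2$.
\end{proof}

\section{Detecting and correcting failed blocks}
\label{sec:correct}

Since $L/l$ is unknown, CGSO monitors many lengths at once. A {\em block} of size $s$ consists of the iterates $\x^r,\ldots,\x^{r+s-1}$, where $r$ is a multiple of $s$ and $s=2^p$ with $p\ge4$. (The cutoff $4$ is the one chosen in \cite{KV}; any smaller cutoff would also do.) When a block fails, the next block of the same size is {\em marked} for correction.

The correction searches the affine space $\x^j+V^j$. Here $V^j$ is spanned by $\g^j$, $\dd^j$ and, for each marked block that contains $\x^j$, the two vectors
\[
\x^j-\x^r\qquad\mbox{and}\qquad\q^j=\sum_{i=r}^j\lambda^i\g^i ,
\]
where $\x^r$ is the first iterate of that block. Because $\g^j\in V^j$, this space does not depend on the weight $\lambda^j$. In our terminology, the method described in \cite[Section 4]{KV} is the following.

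\begin{alg}[CGSO]\label{alg}\rm
Initially no block is marked. For $j=0,1,\ldots$:
\begin{enumerate}
\item Compute a candidate for $\x^{j+1}$ by a Wolfe line search along the CG direction $\dd^j$. Accept it if, for every marked block containing $\x^j$, the iterates from the start of that block through the candidate pass.
\item If the candidate is rejected, minimize $f$ over $\x^j+V^j$ iteratively until a point meets the same acceptance rule. Take that point as $\x^{j+1}$, and let the next CG direction be $-\g^{j+1}$.
\item Test each unmarked block that ends with $\x^j$. If it fails, mark the next block of the same size.
\end{enumerate}
\end{alg}

If some gradient vanishes, the method has reached $\x^*$, and we set all later iterates equal to $\x^*$. Until then, every marked block passes by the acceptance rule, and every failed block is followed by a marked one. Therefore:
\begin{enumerate}[(a)]
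\setcounter{enumi}{3}
\item of any two consecutive blocks of the same size, at least one passes.
\end{enumerate}
Apart from (a), this is all that we need to know about the algorithm.

For completeness, we recall from \cite{KV} why the acceptance rule can be met. The weight $\lambda^{j+1}$ of a candidate is determined only by the following step, so to be definite one may require the tests for every positive value of that weight. Any other convention under which marked blocks pass serves equally well.

Suppose that $\x^{j+1}$ is the exact minimizer over $\x^j+V^j$. Then $\g^{j+1}$ is orthogonal to $V^j$, and hence to $\x^{j+1}-\x^r$ and $\q^j$. Appending $\x^{j+1}$ to $\x^r,\ldots,\x^j$ therefore leaves the left side of \eqref{t1} unchanged, while the right side strictly increases. It adds $(\lambda^{j+1})^2\|\g^{j+1}\|^2$ to the left side of \eqref{t2}, and $\rho^2$ times as much to the right side. For the single iterate $\x^r$, both sides of \eqref{t1} are zero and \eqref{t2} holds. By induction along each marked block, the exact minimizer is always acceptable, whatever its weight.

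We can now prove the convergence bound. Its last assertion is Theorem 1 of \cite{KV}.

\begin{theorem}\label{thm}
Let $f$ be strongly convex with parameters $(L,l)$, let the iterates be generated by Algorithm~\ref{alg} and satisfy {\rm (a)}, and let $m\ge8\rho\sqrt{L/l}$ be an integer. Then $v^{k+3m}\le\frac12v^k$ for every integer $k\ge0$. In particular, $v^{(n+4)m}\le\frac12v^{nm}$ for every integer $n\ge0$.
\end{theorem}

\begin{proof}
We may assume $v^{k+3m}>0$, so that no gradient up to that index vanishes.

If $m\ge16$, let $s$ be the largest power of two not exceeding $m$. Then $s\ge16$ and $s>m/2\ge4\rho\sqrt{L/l}$. Since $3s\le3m$, two consecutive blocks of size $s$ lie among $\x^k,\ldots,\x^{k+3m-1}$. By (d), one of them passes. If it starts at $\x^r$, Lemma~\ref{lem} gives $v^{k+3m}\le v^{r+s}\le\frac12v^r\le\frac12v^k$.

If $m<16$, single steps suffice, because $4L/l\le m^2/16\le m$. Indeed, (b), \eqref{square} with $\h=\g^j$, and (a) give $\frac34v^j\le\frac2l\|\g^j\|^2\le m(v^j-v^{j+1})$. Summing over $k\le j<k+3m$ and using $v^j\ge v^{k+3m}$ yields $\frac94v^{k+3m}\le v^k$.

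The last assertion follows by taking $k=nm$, since the residuals are nonincreasing.
\end{proof}

\section{Remarks on the earlier proof}
\label{sec:remarks}

The counterpart of Lemma~\ref{lem} is \cite[Lemma 1]{KV}. Its proof assumes that the residual has not been halved and derives from this a lower bound on the product of $\|\sum\lambda^j\g^j\|$ and $\|\x^r-\x^*\|$. It then bounds each factor above in terms of $\sqrt{v^r}$ and solves for the block length to reach a contradiction. In using each of the two tests, it replaces the decrease $\delta$ by the larger quantity $v^r$.

Keeping $\delta$ shortens the argument. After the square \eqref{square} is completed, each test contributes $\delta/4$, and the single linear inequality \eqref{chain} replaces both the contradiction and the product estimate. The required block length also drops from $8\rho\sqrt{L/l}$ to $4\rho\sqrt{L/l}$.

This gain matters for the theorem as stated. The proof in \cite{KV} rounds $m$ up to a power of two, $s$, and applies (d) to the $2s$ iterations that follow $\x^{nm}$. However, blocks begin at multiples of $s$, and $nm$ need not be one. For example, let $8\rho\sqrt{L/l}=m=17$ and $n=2$. The only block of size at least $17$ between $\x^{34}$ and $\x^{102}$ is $\x^{64},\ldots,\x^{95}$, and (d) does not say that it passes. Allowing for alignment, that argument gives $6m$ in place of $4m$. Lemma~\ref{lem} lets us round $m$ down, which leaves room for the alignment. The second case of our proof deals with the cutoff $p\ge4$, which the earlier proof does not discuss.

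\section{Conclusion}

We have derived the convergence theorem of Karimi and Vavasis from the one inequality \eqref{square}, applied to the average gradient of a block or, for very well-conditioned problems, to a single gradient. The result is that CGSO reaches relative accuracy $\epsilon\in(0,1)$ within $3\lceil8\rho\sqrt{L/l}\,\rceil\lceil\log_2(1/\epsilon)\rceil$ iterations.

Two limitations of the original theorem remain. Property (a) is assumed, although a Wolfe line search along a CG direction need not deliver it. The bound also counts outer iterations and says nothing about the work inside the subspace optimization. Since the proof of Lemma~\ref{lem} uses (a) only for monotonicity and for a lower bound on $\Lambda$, it is natural to ask whether (a) could be replaced by a third inexpensive test on blocks that needs no knowledge of $L$.

\end{document}
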